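# Path Learning with One or Two Rollouts per Task

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much data is needed to train a model of the optimal advantage function without a critic, in deterministic environments with $K$ actions and horizon $H$. Under a standard coverage condition, two random rollouts per task make least squares succeed with polynomially many tasks, even if only one of the two is graded. With one rollout per task, the sample complexity is $K^{H/2}$ up to polynomial factors, even for learners that choose their actions adaptively. Offline, a superpolynomial gap remains when every node of every task is well covered, and we determine its exponent as well.

## 1 Introduction

We study path learning (PL) across many tasks. Each task is an unknown deterministic graph, such as a request to an agent together with the tools it may call. A rollout follows one path and receives a noisy yield $y$. Trajectory advantage regression (TAR) [Miy25] rests on the identity

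$$\mathbb E[y\mid\text{path}]=V^*(s_1)+\sum_{h=1}^H A^*(s_h,a_h).\tag{1}$$

For a single task, $V^*(s_1)$ is a constant intercept, so a model of the advantage $A^*$ turns planning into regression. For many tasks, the intercept is an unknown function of the task.

One can model this function with a critic, cancel it by attempting each task more than once, or treat it as noise. The second choice is made by critic-free methods such as DPO, REBEL and GRPO [Raf+23, Gao+24, Sha+24]. The third appears to cost only variance, since $V^*(s_1)$ is bounded and unaffected by the actions.

We show that its cost is exponential in the horizon, for every algorithm. The table gives the number of tasks needed for a small constant regret. Here $C$ is a state-action coverage coefficient, and the model class has polynomial log-cardinality.

| Policies covered | Critic, or two rollouts per task | No critic, one rollout per task |
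|---|---|---|
| Those of the model class | $C\cdot\mathrm{poly}(H)$ | $K^{H/2}$ up to polynomial factors, offline **or online** |
| All policies | $C\cdot\mathrm{poly}(H)$ | $\exp\Theta\big(\sqrt{H\ln C\ln K}\big)$, offline |

The last column is our contribution, and Corollary 8 gives the ranges of $C$. In particular, two passive rollouts per task can be exponentially more informative than one adaptive rollout.

Section 2 fixes the setting, and Section 3 treats pairs of rollouts. Section 4 proves the main lower bound, Section 5 gives matching algorithms, and Section 6 treats full coverage. Earlier work is discussed in Section 7, and Section 8 concludes.

## 2 Preliminaries

The action set $\mathcal A$ has $K\ge2$ elements, one of which is called $0$. The letter $c$ denotes absolute constants.

**Contextual PL.** An *environment* is a distribution over finitely many tasks. A task is a layered graph with a root $s_1$ and one outgoing edge per action at each node of layers $1,\dots,H$. Nodes are also called states. Every node is reachable, and different tasks have different nodes.

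A rollout $\psi=(s_1,a_1,\dots,s_H,a_H)$ has a yield $y\in[0,1]$ with conditional mean $\sum_h r(s_h,a_h)$. The learner observes the states it visits, but knows neither the successors nor $r$. Thus an environment is an MDP with a random initial state and deterministic transitions.

**Values and regret.** Let $V^*(s)$ be the largest total reward attainable from $s$, with $V^*=0$ after layer $H$. If $a$ leads from $s$ to $s'$, put $A^*(s,a)=r(s,a)+V^*(s')-V^*(s)\in[-1,0]$. Telescoping gives (1). The regret of a policy is

$$\mathrm{Reg}(\pi)=-\mathbb E^\pi\sum_hA^*(s_h,a_h).$$

**Advantage models.** The learner knows a finite class $\mathcal F$. A model $f\in\mathcal F$ consists of a function $A_f$ with values in $[-1,0]$ and a deterministic greedy policy $\pi_f$, meaning that $A_f(s,\pi_f(s))=0$. We always assume *realizability*: some $f^*\in\mathcal F$ has $A_{f^*}=A^*$ on the nodes of the environment. Write $F_f(\psi)=\sum_hA_f(s_h,a_h)$ and $\iota=\ln(4H|\mathcal F|^2/\delta)$.

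**Coverage.** Let $\mu_h$ be the law of $(s_h,a_h)$ under uniformly random actions. A policy is *$C$-covered* if its law of $(s_h,a_h)$ is at most $C\mu_h$ for every $h$. *Class coverage* means that every $\pi_f$ is $C$-covered. *Full coverage* means that every policy is.

**Access.** The learner receives $n$ independent tasks. An *offline* learner sees one uniformly random rollout of each, with its yield. An *online* learner also has one rollout per task, but chooses each action using everything observed so far. Either may output any policy.

**Random environments.** In the lower bounds we specify a distribution over graphs with labelled nodes, and analyze the idealized model in which every rollout uses a fresh draw. The models $A_f,\pi_f$ will depend only on labels.

This suffices for the following reason. Draw $M$ graphs independently, make them equally likely tasks, and let a state be a task index together with a label. Except with probability $(n+1)^2/M$, the $n$ training rollouts and one evaluation rollout have distinct indices, and then they follow the idealized model. For large $M$, a lower bound on average regret therefore holds, with arbitrarily small loss, in some fixed environment.

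## 3 Paired TAR

Suppose that task $i$ comes with two independent uniform rollouts $\psi_i,\psi_i'$, and that only the yield $y_i$ of the first is observed. Put $D_f=F_f(\psi)-F_f(\psi')$. *Paired TAR* computes

$$\hat f\in\arg\min_{f\in\mathcal F}\sum_{i=1}^n\big(2y_i-D_f(\psi_i,\psi'_i)\big)^2 .$$

The following guarantee is a variant of results in [JRX25]. We include its short proof.

**Theorem 1.** *Under class coverage, with probability at least $1-\delta$,*

$$\mathrm{Reg}(\pi_{\hat f})\le c\sqrt{CH^3\iota/n}.$$

*Proof.* Let $G_f=D_f-D_{f^*}$. It changes sign when the two rollouts are exchanged, so (1) gives $\mathbb E[2yG_f]=\mathbb E[D_{f^*}G_f]$. The excess loss of $f$ is $G_f^2-2G_f(2y-D_{f^*})$. It therefore has mean $\mathbb EG_f^2$, and its absolute value is at most $8H|G_f|\le16H^2$. Bernstein's inequality and a union bound give $\mathbb EG_{\hat f}^2\le cH^2\iota/n$.

Put $\Delta=A^*-A_{\hat f}$. Let $W(s)$ be the expected remaining sum of $\Delta$ from $s$ under uniform actions, and let $\alpha(s,a)=\Delta(s,a)+W(s')-W(s)$. Along every path,

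$$\sum_h\Delta(s_h,a_h)=W(s_1)+\sum_h\alpha(s_h,a_h).$$

Under uniform actions the terms $\alpha(s_h,a_h)$ are martingale differences. Hence $\mathbb EG_{\hat f}^2=2\sum_h\mathbb E_{\mu_h}\alpha^2$.

The expected sum of $\Delta$ is nonnegative under $\pi_{f^*}$, and it equals $-\mathrm{Reg}(\pi_{\hat f})$ under $\pi_{\hat f}$. Consequently,

$$\mathrm{Reg}(\pi_{\hat f})\le\sum_h(\mathbb E^{\pi_{f^*}}-\mathbb E^{\pi_{\hat f}})\alpha(s_h,a_h)\le2\sum_h\sqrt{C\,\mathbb E_{\mu_h}\alpha^2}\le\sqrt{2CH\,\mathbb EG_{\hat f}^2}.\qquad\square$$

A critic can replace the second rollout. Suppose each model also has an intercept $v_f(s_1)\in[0,1]$, with $v_{f^*}=V^*$ on roots. Regress $y$ on $v_f+F_f$ using single rollouts. The mean squared prediction error is at least $\sum_h\mathbb E_{\mu_h}\alpha^2$ and at most $cH^2\iota/n$, so the same bound follows.

## 4 Hardness of Single Rollouts

Without either device, even adaptive interaction requires exponentially many tasks.

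**Theorem 2.** *Let $m\ge1$ satisfy $B:=K^m\ge3$ and $2m\le H$. Put*

$$T=\lfloor H/2m\rfloor,\qquad L=H-mT,\qquad\gamma=B(B-1)^{-T}+2K^{-L}.$$

*There are a class with $|\mathcal F|=K^{2H}$ and a family of realizable environments with class coverage $C=B^2K$, such that every online learner using $1\le n\le1/(100\gamma)$ tasks has expected regret above $1/40$ in one of them. All rewards occur at the last step.*

Each model will predict a toll on most paths. The toll is real when that model is correct. However, encountering it is also evidence that the task has a high value, and the two effects cancel on almost every rollout.

*Proof.* **The graph.** Let $\mathcal W=\mathcal A^m$, and fix distinct words $w_0,w_0'\in\mathcal W$. The first $mT$ actions spell words $w_1,\dots,w_T$, one per round. The last $L$ actions form the *tail*.

During round $t$, a node is determined by its layer, by $w_{t-1}$, and by the letters of $w_t$ played so far. During the tail, it is determined by $w_T$ and the tail so far. As an exception, all tails beginning with $0$ are merged into one node for each layer and each $w_T$.

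For every $f\in\{1,\dots,N\}$, where $N=K^{2H}$, a task has the following independent hidden data:

- uniformly random permutations $\sigma^f_1,\dots,\sigma^f_T$ of $\mathcal W$;
- a value $U^f$, equal to $1$ with probability $2/3$ and to $-1$ otherwise;
- a password $z^f$, uniform among the tails that do not begin with $0$.

Let $\sigma^f=\sigma_T^f\circ\dots\circ\sigma_1^f$. The word $\sigma^f(w_0)$ is *free* for $f$. If $U^f=-1$, then $\sigma^f(w_0')$ is also free. No other word is free.

The label of a node shows its position and some information for every $f$. In round $t$ it shows the *suggestion* $\sigma_t^f(w_{t-1})$. In the tail it shows $z^f$ and whether $w_T$ is free for $f$.

**Yields and models.** Put $x=B/(3B-4)\le3/5$. The toll $X^f$ equals $x$ if $w_T$ is not free for $f$ and the tail differs from $z^f$. Otherwise it is $0$. In environment $f$,

$$y\sim\mathrm{Bernoulli}\Big(\frac12+\frac{U^f-X^f}{4}\Big).$$

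The distribution of graphs and labels is the same in all $N$ environments.

Call a tail node *pending* for $f$ if $w_T$ is not free and the tail so far is a prefix of $z^f$. Set $A_f=-x/4$ for every wrong letter at a pending node, and $A_f=0$ elsewhere. This is a function of the label. It equals $A^*$ in environment $f$, because the toll can be avoided from every node before the tail. The expected optimal value is $\frac12+\frac14\mathbb EU^f=\frac12+\frac1{12}$.

The policy $\pi_f$ spells its suggestions, follows its password at pending nodes, and plays $0$ at all other tail nodes. From the root it reaches the free word $\sigma^f(w_0)$ and then plays $0$. Given the task, uniform actions visit each state-action pair on this path with probability at least $\min\{B^{-2},(BK^2)^{-1}\}\ge1/C$. Thus class coverage holds.

**The information in one rollout.** Fix an action sequence $\psi$. Let $b^f(\psi)$ be the conditional expectation of $U^f-X^f$ given the labels along $\psi$. This depends only on the hidden data of $f$. We claim that

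$$|b^f(\psi)|\le1,\qquad\mathbb E\,b^f(\psi)^2\le\gamma.\tag{2}$$

Drop the index $f$ and condition on the suggestions. Put $\ell_t=(\sigma_t\circ\dots\circ\sigma_1)^{-1}(w_t)$, so that $\ell_0=w_0$. If $w_t$ is the suggested word, then $\ell_t=\ell_{t-1}$. Otherwise $\sigma_t^{-1}(w_t)$ is uniform on $\mathcal W\setminus\{w_{t-1}\}$, independently of the earlier permutations. Then $\ell_t$ is uniform on $\mathcal W\setminus\{\ell_{t-1}\}$.

A step of the second kind multiplies the deviation from the uniform law by $-1/(B-1)$. If there are $D$ such steps, then

$$\Pr(\ell_T=w)=\frac1B+\kappa\Big(\mathbf 1\{w=w_0\}-\frac1B\Big),\qquad\kappa=\Big(\frac{-1}{B-1}\Big)^{D}.$$

The word $w_T$ is free exactly when $\ell_T=w_0$, or when $\ell_T=w_0'$ and $U=-1$. Still conditionally on the suggestions, this gives

$$p:=\Pr(\text{free})=1-\frac{1-\kappa}{3x},\qquad\mathbb E[U;\text{free}]=\frac\kappa3,\qquad\mathbb E[U;\text{not free}]=\frac{1-\kappa}3.$$

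In particular $\mathbb E[U\mid\text{not free}]=x$ whenever that event is possible. Therefore

$$b=\frac{\kappa}{3p}\mathbf 1\{\text{free}\}+x\,\mathbf 1\{\text{not free, tail}=z\}.$$

Both coefficients are conditional means of $U$, so $|b|\le1$. Since $\kappa\ge-1/(B-1)$, we have $p\ge1/(3(B-1))$. The suggestions match the fixed words independently with probability $1/B$, and so

$$\mathbb E\kappa^2=\Big(\frac1B+\frac{1-1/B}{(B-1)^2}\Big)^T=(B-1)^{-T}.$$

The tail equals $z$ with probability at most $2K^{-L}$. Hence $\mathbb Eb^2\le\mathbb E[\kappa^2/(9p)]+2K^{-L}\le\gamma$, which proves (2).

**Adaptivity.** For fixed $\psi$, the variables $b^f(\psi)^2\in[0,1]$ are independent across $f$. By Jensen's inequality and (2),

$$\mathbb E\max_\psi\sum_fb^f(\psi)^2\le\ln\sum_\psi\mathbb E\,e^{\sum_fb^f(\psi)^2}\le H\ln K+(e-1)N\gamma\le3N\gamma.\tag{3}$$

The last step uses $N\gamma\ge K^H$.

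An online learner chooses actions from labels already seen and from information independent of the current task. Given its realized rollout, the hidden data thus have the same law as if those actions had been fixed in advance. In environment $f$, the conditional mean of its yield is $\frac12+\frac14b^f(\psi)$.

Let $P_f$ be the law in environment $f$ of the $n$ training rollouts, followed by one ungraded rollout of the output policy. Let $P_0$ be the corresponding law when all yields are fair coins. For $|b|\le1$, the divergence of $\mathrm{Bernoulli}(\frac12)$ from $\mathrm{Bernoulli}(\frac12+\frac b4)$ is $-\frac12\ln(1-b^2/4)\le b^2/6$. The chain rule, (3) and Pinsker's inequality give

$$\frac1N\sum_f\mathrm{KL}(P_0\|P_f)\le\frac{n\gamma}2,\qquad\frac1N\sum_f\mathrm{TV}(P_0,P_f)\le\frac{\sqrt{n\gamma}}2.$$

On the final rollout, (3) also gives $\frac1N\sum_f\mathbb E_{P_0}|b^f|\le\sqrt{3\gamma}$. The regret averaged over $f$ is therefore at least

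$$\frac1{12}-\frac1{4N}\sum_f\mathbb E_{P_f}|b^f|\ge\frac1{12}-\frac14\Big(\sqrt{3\gamma}+\frac{\sqrt{n\gamma}}2\Big)>\frac1{40}.\qquad\square$$

Two choices of $m$ are of interest.

- For $K=m=2$, the coverage is $C=32$ and $\gamma\le14\cdot3^{-H/4}$. An online learner needs $3^{H/4}/1400$ tasks, whereas paired TAR needs $O(H^4)$.
- For $H\ge6$, take the least $m$ with $B\ge H$. Then $C\le K^3H^2$ and $(B-1)^T\ge K^{H/2}/(2B)$, so $\gamma\le3B^2K^{-H/2}$. An online learner needs $K^{H/2}/(300K^2H^2)$ tasks.

The policies $\pi_f$ above resolve ties in $A_f$. One may instead insist that ties be resolved in favor of action $0$. In that case, charge $\tau>0$ for the first departure from the suggestion in each round. The greedy paths are the same, and each mean yield changes by at most $H\tau$. The lower bound persists for small $\tau$. Proposition 7 gives an offline version with constant action gaps.

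## 5 Windowed Advantage Tests

We next show that the exponent $H/2$ is attained offline. The algorithm applies importance weights only within windows of layers.

For a window $[h,h']$ of length $k$ and a deterministic policy $\pi$, let

$$\rho^\pi=\prod_{t=h}^{h'}K\,\mathbf 1\{a_t=\pi(s_t)\}.$$

Given the rollout up to $s_h$, this weight has mean $1$ and second moment $K^k$. Put $e_f=y-F_f(\psi)$. By (1), for every function $g$,

$$\mathbb E\big[g(s_h)(\rho^\pi-\rho^{\pi'})e_f\big]=\mathbb E\Big[g(s_h)(\rho^\pi-\rho^{\pi'})\sum_{t\ge h}(A^*-A_f)(s_t,a_t)\Big].\tag{4}$$

For an ordered pair $(f,f')$, let $\Delta=A_{f'}-A_f$. Let $\pi^+$ and $\pi^-$ maximize and minimize $\Delta(s,\cdot)$, and put

$$d(s)=\Delta(s,\pi^+(s))-\Delta(s,\pi^-(s)),\qquad\|d\|_h^2=\mathbb E\,d(s_h)^2.$$

Because $\Delta(s,\pi_{f'}(s))\ge0\ge\Delta(s,\pi_f(s))$, we have $\Delta\ge0$ along $\pi^+$ and $\Delta\le0$ along $\pi^-$. Also $|\Delta|\le d\le2$.

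Assign to each layer $h$ a window $[h,h']$, and define

$$S_h^{f,f'}=d(s_h)(\rho^{\pi^+}-\rho^{\pi^-})e_f-\tfrac12d(s_h)^2,\qquad\eta_k^2=cH^2K^k\iota/n,$$

where $k$ is the window length and $c$ is sufficiently large. A model $f$ *survives* if the sample mean of $S_h^{f,f'}$ is at most $\eta_k^2$ for all $h$ and $f'$.

**Lemma 3 (Window bound).** *With probability at least $1-\delta/2$, the model $f^*$ survives, and the following holds for every survivor $f$ paired with $f'=f^*$. If $h'=H$, then $\|d\|_h\le3\eta_k$. Under full coverage, for every window,*

$$\|d\|_h\le8\sqrt C\sum_{t>h'}\|d\|_t+3\eta_k.$$

*Proof.* We have $|S_h|\le cHK^k$ and $\mathbb ES_h^2\le cH^2K^k\|d\|_h^2$. By Bernstein's inequality and a union bound, all sample means are within $\frac14\|d\|_h^2+\eta_k^2$ of their expectations. For $f=f^*$, equation (4) gives $\mathbb ES_h=-\frac12\|d\|_h^2$, so $f^*$ survives.

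Now let $f$ survive and take $f'=f^*$. Consider the two policies that follow $\pi^+$ or $\pi^-$ inside the window and act uniformly elsewhere. Let $\tau$ be the larger $L^2$ norm of $\sum_{t>h'}d(s_t)$ under these policies. By (4), the signs of $\Delta$ and the Cauchy–Schwarz inequality,

$$\tfrac12\|d\|_h^2-2\tau\|d\|_h\le\mathbb ES_h\le\tfrac14\|d\|_h^2+2\eta_k^2.$$

Hence $\|d\|_h\le8\tau+3\eta_k$. If $h'=H$, then $\tau=0$. Under full coverage, $\tau\le\sqrt C\sum_{t>h'}\|d\|_t$. $\square$

**Theorem 4.** *There are offline learners using one rollout per task that satisfy, with probability at least $1-\delta$:*

*(a) $\mathrm{Reg}^2\le c\,CH^4K^{\lceil H/2\rceil}\,\iota/n$ under class coverage;*

*(b) $\mathrm{Reg}^2\le c\,C^2H^8K\exp\big(\sqrt{2H\ln(81CH^2)\ln K}\big)\,\iota/n$ under full coverage.*

*Proof.* (a) Put $h_0=\lceil H/2\rceil$ and $\eta=\eta_{h_0}$. We may assume $\eta\le1$. Let every window end at $H$. Lemma 3 gives $\|d\|_t\le3\eta$ for $t>h_0$.

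In addition, require for all $f'$ that the sample mean of $(\rho^{\pi_{f'}}-\rho^{\pi_f})e_f$, with window $[1,h_0]$, be at most $\eta$. With probability at least $1-\delta/2$, all these sample means are within $\eta$ of their expectations. By (4), $f^*$ passes. Output $\pi_f$ for any survivor $f$ that passes, and take $f'=f^*$.

A covered policy followed by uniform actions is still covered. Since $\Delta\ge0$ along $\pi_{f^*}$, equation (4) gives

$$-\mathbb E^{\pi_f}\sum_{t\le h_0}\Delta(s_t,a_t)\le2\eta+2\sqrt C\sum_{t>h_0}\|d\|_t.$$

The left side is the regret incurred in the first $h_0$ layers. The other layers contribute at most $\sqrt C\sum_{t>h_0}\|d\|_t$. Thus $\mathrm{Reg}(\pi_f)\le11\sqrt CH\eta$.

(b) Put $\Lambda=9H\sqrt C$ and $q=\ln(\Lambda^2)/\ln K$. Starting from layer $H$ and moving backwards, form blocks of lengths $\lceil q\rceil,\lceil2q\rceil,\dots$, truncating the last. There are $J\le\min\{H,\lceil\sqrt{2H/q}\rceil\}$ blocks. Let each window run to the end of its block, and output the policy of any survivor.

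Let $E_j$ be the sum of $\|d\|_t$ over the first $j$ blocks so formed, with $E_0=0$. Since $\eta_{\lceil jq\rceil}\le\sqrt K\Lambda^j\eta_0$, Lemma 3 gives

$$E_j\le\Lambda E_{j-1}+3H\sqrt K\Lambda^j\eta_0.$$

Hence $\mathrm{Reg}\le\sqrt CE_J\le3H^2\sqrt{CK}\,\Lambda^J\eta_0$. Finally, $\Lambda^{2J}\le\Lambda^2\exp\sqrt{2H\ln(\Lambda^2)\ln K}$. $\square$

## 6 Hardness under Full Coverage

Theorem 2 uses password nodes that uniform actions rarely visit. We now show that a superpolynomial offline gap remains when there are no such nodes.

In the constructions below, a task has a hidden value $U\in[-1,1]$ with mean $\bar u>0$. A rollout may *sell* once, at a displayed price $X$, and $X=0$ if it never sells. It also incurs a displayed total fee $\phi$. There are two environments, $\theta=\pm1$, which differ only in their yields:

$$y\sim\mathrm{Bernoulli}\Big(\frac12+\frac{\theta(U-X)}8-\phi\Big).\tag{5}$$

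After a sale, the rollout enters a *sink*, which is a chain on which actions have no effect. Its labels record $X$ and $\phi$.

At the root, every nonzero action sells at price $\bar u$ with no fee. After action $0$, the next $m$ actions select one of $B=K^m$ leaves at layer $t_0=m+2$. Each leaf has an *arrival time* in $\{t_0,\dots,H,\infty\}$. Before that time, the rollout waits on a chain private to the leaf, whose labels show only the leaf and the layer. The task's hidden type prescribes how many leaves have each arrival time. These times are assigned to the leaves by a uniformly random permutation.

Later sales will always be suboptimal. The value of action $0$ at the root therefore exceeds that of every other action by $\theta\bar u/8$.

**Lemma 5 (Calibration).** *Suppose that $\mathbb E[U\mid\psi]=X(\psi)$ outside a set of uniform rollouts of probability $\beta$. Then every offline learner has expected regret at least $(1-n\beta)\bar u/16$ for one value of $\theta$.*

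*Proof.* Outside the exceptional set, the law of $y$ given $\psi$ does not depend on $\theta$. The two laws of the data are thus within $n\beta$ in total variation. A policy that plays $0$ at the root with probability $p$ has regret at least $(1-p)\bar u/8$ for $\theta=1$, and at least $p\bar u/8$ for $\theta=-1$. Average the two expectations. $\square$

**Theorem 6.** *Fix $K$, and let $H^3\le C\le e^{o(H)}$. There are a class with $|\mathcal F|=2$ and realizable environments with full coverage $C$ in which every offline learner with expected regret at most $10^{-3}$ needs*

$$\ln n\ge(1-o(1))\sqrt{2H\ln(C/H^2)\ln K}.$$

*Proof.* **Parameters.** Take the largest $m$ with $K^3B\le C$, and put

$$R=\lfloor B/2H\rfloor,\qquad\zeta=2H/R,\qquad q=\ln(1/\zeta)/\ln K.$$

For large $H$ we have $C/(8H^2K^4)\le1/\zeta\le C$. Thus $\zeta\le\frac12$, $q\to\infty$, and $m,q=o(H)$.

Partition the layers $t_0,\dots,H$ into consecutive nonempty blocks $I_1,\dots,I_J$ with $|I_j|\ge(J-j)q$, taking $J$ as large as possible. Then $J=(1+o(1))\sqrt{2H/q}\to\infty$. Define prices $u_j=(1+1/H)^{j-J}\in[1/e,1]$.

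**Tasks.** At its arrival time, a rollout enters the *offer node* of that layer, which is shared by all leaves. At an offer node in $I_j$, a nonzero action sells at price $u_j$ with fee $1/4$. Action $0$ *holds*. It leads to the next offer node, unless the offer expires, in which case it leads to a sink with $X=\phi=0$.

The types are listed below. Their probabilities are proportional to their weights, and all unlisted leaves have arrival time $\infty$.

| Type | Weight | $U$ | Arrival times | Offers expire |
|---|---|---|---|---|
| $j^-$ | $\zeta^{j-1}$ | $-u_j$ | one leaf for each $t\in I_j$ | after $I_j$ |
| $j^+$ | $\zeta^{j-1}$ | $u_j$ | one leaf for each $t\in I_j$, and $N_j$ extra leaves | after $I_j$ |
| $0$ | $p_0$ | $1$ | none | – |

Type $1^+$ has $N_1=\lfloor B/2\rfloor$ extra leaves, all arriving at $t_0$. For $j\ge2$, type $j^+$ has $R$ extra leaves for each $t\in I_{j-1}$. Thus $N_j\le B/2$, and there are enough leaves. Set

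$$p_0=\sum_j\zeta^{j-1}u_jN_j/B\in[1/(3e),1].$$

The total weight lies in $[1,5]$. The contributions of $j^+$ and $j^-$ to the mean cancel, so $\bar u\ge p_0/5>1/41$.

**Realizability and coverage.** The means in (5) lie in $[0,1]$. At an offer node in $I_j$, selling has advantage $-\frac14-\theta u_j/8<0$. All other advantages vanish, except those at the root described above. Hence $A^*$ depends only on $\theta$ and the label, and two models suffice.

If an offer node is reachable in a task, then some leaf arrives exactly at its layer. Uniform actions therefore visit each leaf-selection, waiting and offer node with probability at least $1/(KB)$. They visit each sink node with probability at least $1/(K^2B)$. Every state-action pair of the task has probability at least $1/(K^3B)\ge1/C$, which gives full coverage.

**Calibration.** Call a rollout exceptional if it arrives in $I_J$, or if it holds at every layer of some block. Only types $j^\pm$ and $(j+1)^+$ have offers in $I_j$. Hence

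$$\beta\le2\zeta^{J-1}+\sum_j3\zeta^{j-1}K^{-|I_j|}\le5J\zeta^{J-1}.$$

Every other rollout falls into one of five cases.

1. *It sells at the root.* Then $\mathbb E[U\mid\psi]=\bar u=X$.

2. *It selects a leaf and never arrives.* Types $j^\pm$ together contribute $-\zeta^{j-1}u_jN_j/B$ to the unnormalized posterior mean. Type $0$ contributes $p_0$. The mean is therefore $0=X$.

3. *It arrives in $I_j$, with $j<J$, and sells in $I_j$.* Types $j^+$, $j^-$ and $(j+1)^+$ have posterior weights in the ratio $1:1:\zeta R$, and $\zeta R=2H$. The posterior mean is $\frac{H}{H+1}u_{j+1}=u_j=X$. If the arrival time is $t_0$, there is additional weight on type $1^+$. Its value is $u_1$, so the mean is unchanged.

4. *It arrives in $I_j$, and its offer expires at the end of $I_j$.* The arrival time is not $t_0$, since the rollout is not exceptional. The type is $j^+$ or $j^-$ with equal probability, so the mean is $0=X$.

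5. *It arrives in $I_j$ and sells in $I_{j+1}$.* The type is $(j+1)^+$, so $U=u_{j+1}=X$.

If $n\beta\le1/3$, Lemma 5 gives regret at least $1/984>10^{-3}$. Thus $n\ge\zeta^{-(J-1)}/(15J)$ is necessary. Substituting the estimates for $J$ and $\zeta$ proves the claim. $\square$

The same lemma shows that the offline rate $K^{H/2}$ requires neither a large class nor a particular way of resolving ties.

**Proposition 7.** *For large $H$, there are realizable environments with $|\mathcal F|=2$ in which every nonzero advantage is at most $-1/56$, and every policy that is greedy for either model is $2K^4H$-covered. In them, expected regret $10^{-3}$ requires $n\ge K^{H/2}/(9K^{3/2}\sqrt H)$ offline.*

*Proof.* Take the least $m$ with $B\ge2H$. Choose $I=\{t_0,\dots,t_1\}$ so that both $|I|$ and $H-t_1$ are at least $(H-m-2)/2$.

There are three types, $+$, $-$ and $0$. Their values are $1,-1,1$, and their weights are $1,1,\lfloor B/2\rfloor/B$. Thus $\bar u\ge1/7$. Types $\pm$ have one leaf for each arrival time in $I$, and type $+$ has $\lfloor B/2\rfloor$ extra leaves arriving at $t_0$. No other leaf arrives.

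An arriving rollout enters a *corridor* with one node per layer of $I$. Action $0$ continues along it and, after $t_1$, leads to a sink with $X=\phi=0$. Any other action costs a fee of $1/8$ and leads to an offer with displayed price $U$. This offer never expires, and selling costs a further $1/4$.

The means in (5) lie in $[0,1]$. Leaving the corridor has advantage $-1/8$, and selling has advantage $-\frac14-\theta U/8$. Both are determined by $\theta$ and the label. Greedy policies never reach an offer, so each state-action pair they use has probability at least $1/(K^3B)\ge1/(2K^4H)$ within its task.

Calibration holds after any sale. It holds for rollouts that never arrive, by the weight of type $0$. It also holds for rollouts that arrive after $t_0$ and remain in the corridor, since types $\pm$ are then equally likely. The remaining rollouts traverse the whole corridor or never accept their offer. Hence $\beta\le2K^{-(H-m-2)/2}\le2K\sqrt{2KH}\,K^{-H/2}$, and Lemma 5 applies. $\square$

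Combining Theorems 2 and 6 with Theorem 4, applied with a small constant $\delta$, gives the sample complexities.

**Corollary 8.** *Fix $K$. Let $n^*$ be the minimax number of tasks needed for expected regret $10^{-3}$ with one rollout per task, over classes with $\ln|\mathcal F|\le2H\ln K$.*

*(a) Under class coverage with $K^3H^2\le C\le H^{O(1)}$, the value $n^*$ is within a polynomial factor of $K^{H/2}$, both offline and online.*

*(b) Offline, under full coverage with $H^3\le C\le e^{o(H)}$, we have $\ln n^*=\Theta(\sqrt{H\ln C\ln K})$. If also $\ln C/\ln H\to\infty$, then*

$$\ln n^*=(1+o(1))\sqrt{2H\ln C\ln K}.$$

*In both cases, $O(CH^4\ln K)$ tasks suffice with two rollouts per task.*

## 7 Related Work

The parametrization by nonpositive advantages is that of TAR [Miy25]. Advantage-only modelling and estimating equations like (4) go back to optimal dynamic treatment regimes [Mur03, Rob04]. Regression on differences within a task is the idea of REBEL [Gao+24], while DRO [Ric+24] handles single rollouts by learning a value function. Guarantees for outcome regression and preference learning under state-action coverage are due to Jia, Rakhlin and Xie [JRX25]; see also [CJRX25, RX26]. Theorem 1 combines that approach with the action centering used in semiparametric bandits [KWS18]. To our knowledge, it was not previously known that removing both the critic and the repeated rollouts has a superpolynomial cost.

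Exponential lower bounds are known for offline learning with realizable value functions [FKSX22, JRSW24]. They rely on stochastic transitions, whereas a realizable critic makes our instances easy. The benefit of resets to intermediate states has been studied in [WWK21, MFR24]. Our separation needs only one ungraded restart from the root. Hiding structure behind states that never repeat is a standard device in this literature.

The closest quantitative result is that of Li [Li26], following [KLS25]. For realizable policy classes with exploratory resets, Li obtains $\exp(\Omega(H))$ under all-policy coverage and $\exp(\Theta(\sqrt H))$ under pushforward coverage. Blockwise importance weighting and lower bounds that shrink a signal from block to block both appear there. Our learner has the stronger information of an exact advantage model, our transitions are deterministic, and our hardness comes from calibration against an unmodelled task value. The pairwise tests of Section 5 follow the tournament idea of [XJ21].

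## 8 Conclusion

We have shown that the intercept in TAR cannot be treated as noise once it varies across tasks. A critic or a second rollout keeps PL a regression problem with polynomial sample complexity. Without both, the sample complexity under class coverage is $K^{H/2}$ up to polynomial factors, and adaptivity does not improve the exponent.

The second rollout needs no yield, because its role is to reveal other states of the same task. When successors can be simulated, as in plain token generation, it is available for free. Our lower bounds therefore concern environments whose responses are unknown.

We leave open whether an online learner with one rollout per task can achieve polynomial sample complexity under full coverage. The corresponding questions for entropy-regularized advantages are also not settled here.

## References

[CJRX25] F. Chen, Z. Jia, A. Rakhlin, T. Xie. Outcome-based online reinforcement learning: algorithms and fundamental limits. 2025.

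[FKSX22] D. Foster, A. Krishnamurthy, D. Simchi-Levi, Y. Xu. Offline reinforcement learning: fundamental barriers for value function approximation. COLT 2022.

[Gao+24] Z. Gao et al. REBEL: reinforcement learning via regressing relative rewards. NeurIPS 2024.

[JRSW24] Z. Jia, A. Rakhlin, A. Sekhari, C.-Y. Wei. Offline reinforcement learning: role of state aggregation and trajectory data. COLT 2024.

[JRX25] Z. Jia, A. Rakhlin, T. Xie. Do we need to verify step by step? Rethinking process supervision from a theoretical perspective. arXiv:2502.10581, 2025.

[KLS25] A. Krishnamurthy, G. Li, A. Sekhari. The role of environment access in agnostic reinforcement learning. COLT 2025.

[KWS18] A. Krishnamurthy, Z. S. Wu, V. Syrgkanis. Semiparametric contextual bandits. ICML 2018.

[Li26] G. Li. The sample complexity of policy learning with μ-resets. arXiv:2608.07772, 2026.

[MFR24] Z. Mhammedi, D. Foster, A. Rakhlin. The power of resets in online reinforcement learning. arXiv:2404.15417, 2024.

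[Miy25] K. Miyaguchi. Path learning with trajectory advantage regression. arXiv preprint, 2025.

[Mur03] S. Murphy. Optimal dynamic treatment regimes. Journal of the Royal Statistical Society B, 2003.

[Raf+23] R. Rafailov et al. Direct preference optimization: your language model is secretly a reward model. NeurIPS 2023.

[Ric+24] P. H. Richemond et al. Offline regularised reinforcement learning for large language models alignment. 2024.

[Rob04] J. Robins. Optimal structural nested models for optimal sequential decisions. Second Seattle Symposium in Biostatistics, 2004.

[RX26] X. Ren, T. Xie. When does trajectory-level supervision permit efficient offline reinforcement learning? arXiv:2606.18531, 2026.

[Sha+24] Z. Shao et al. DeepSeekMath: pushing the limits of mathematical reasoning in open language models. 2024.

[WWK21] Y. Wang, R. Wang, S. Kakade. An exponential lower bound for linearly realizable MDPs with constant suboptimality gap. NeurIPS 2021.

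[XJ21] T. Xie, N. Jiang. Batch value-function approximation with only realizability. ICML 2021.
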